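# The Depth of Ceiling Points in General Integer Linear Programming: A Threshold at n/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a feasible, bounded, pure integer linear program with $n\ge3$ variables and a nonzero objective. Call an integer point a *$k$-step ceiling point* of a constraint if it satisfies the constraint but can violate it after $k$ unit steps. We ask how far from the optimum of the linear relaxation one must look to find a constraint for which a given integer optimum is a $k$-step ceiling point.

For $2\le k\le n$, the worst-case distance $R_n(k)$ is finite, with no restriction on the data, and $\ln R_n(k)=n\ln(n/k)+O(n)$. The main result is a sharp threshold at $k=n/4$. For fixed $\varepsilon>0$ and $k\ge2$, the distance is bounded independently of the dimension when $k\ge(1/4+\varepsilon)n$, and is at least exponential in the dimension when $k\le(1/4-\varepsilon)n$. If only constraints meeting a unit hypercube around the relaxed optimum may be used, then $n$ steps suffice and $n-1$ do not.

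## 1. Introduction and Overview

We study the problem

$$\text{maximize } c^Tx\quad\text{subject to}\quad a_i^Tx\le b_i\ \ (i=1,\dots,m),\qquad x\in\mathbb Z^n. \tag{ILP}$$

The list of constraints includes the nonnegativity constraints. The data are rational, $c$ and the $a_i$ are nonzero, and the feasible region of the relaxation is bounded and contains an integer point. We write $\bar x$ for an optimal solution of the relaxation, $y$ for an optimal solution of (ILP), and $s_i(x)=b_i-a_i^Tx$ for the slack.

Saltzman and Hillier [SH] showed that $y$ is always one unit step from violating some constraint, and they based a search method on this fact [S2]. They also argued that for $n=2$ this constraint can be chosen to meet a unit hypercube containing $\bar x$, and conjectured the same for all $n$.

Such a search has two parameters: how deep one looks below each constraint, and how far from $\bar x$ the constraints may lie. In [SH] both are fixed. We ask how much distance can be saved by looking deeper. The answer is an approximate form of complementary slackness: some one constraint is nearly tight at both optima, with errors that do not depend on the data.

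Proximity theorems instead bound the distance from $\bar x$ to an integer optimum, and they must depend on the data. The bound of Cook et al. [CG] is $n$ times the largest subdeterminant of an integral constraint matrix; see [CK] for an improvement and [AA] for an optimal Euclidean bound in standard form. As in [AA], we look for a better integer point near the segment joining the two optima.

Our approach leads to simultaneous approximation in the $\ell_1$ norm, which also appears in Del Pia's work on Chvátal rank [DP]. The number $n/4$ is the Plotkin point for codes in the Lee metric [WG]. The new difficulty is that rounding must not reduce the objective value. Rounding to the nearest integer can reduce it, and unbiased randomized rounding has mean error $1/3$ per coordinate instead of $1/4$.

Section 2 defines the search radius and finds its order of growth. Section 3 proves the upper bounds around $k=n/4$, and Section 4 proves the lower bounds. Section 5 treats the unit hypercube. Section 6 summarizes the results and the remaining gaps. All constants implied by $O(\cdot)$ are absolute.

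## 2. k-Step Ceiling Points and the Search Radius

**Definition 1** For a positive integer $k$, an integer vector $y$ is a *$k$-step ceiling point* of constraint $(i)$, written $y=CP_k(i)$, if
$$0\le s_i(y)<k\|a_i\|_\infty .$$

For $k=1$ these are the 1-ceiling points of [SH]. The $d$-ceiling points of that report count directions, whereas $k$ counts steps.

**Definition 2** Let $\rho_i=s_i(\bar x)/\|a_i\|_1$ be the $\ell_\infty$ distance from $\bar x$ to the $i$th hyperplane. The *search radius* is
$$R_n(k)=\sup\ \min\{\rho_i \mid y=CP_k(i)\},$$
where the supremum is over all problems in $n$ variables and all choices of $\bar x$ and $y$.

The minimum is over a nonempty set, since one of the points $y\pm e_j$ is better than $y$ and hence infeasible. Clearly $R_n(k)$ is nonincreasing in $k$.

Let $\langle\theta\rangle$ be the distance from $\theta$ to the nearest integer. For a vector $x$, put $F_x(t)=\sum_j\langle tx_j\rangle$.

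**Lemma 1a** If $y$ is not a $k$-step ceiling point of any constraint binding at $\bar x$, then $c^T(\bar x-y)\ge k\|c\|_\infty$.

*Proof:* The points $y\pm ke_j$ satisfy the binding constraints, and $\bar x$ maximizes the objective subject to those constraints alone. ∎

**Lemma 1b** Let $R>0$. Suppose that for all $x,c\in\mathbb R^n$ with $c\neq0$ there are $t\in(0,1)$ and $z\in\mathbb Z^n$ such that $w=z-tx$ satisfies
$$\|w\|_1\le(1-t)k,\qquad \|w\|_\infty\le tR,\qquad c^Tw\ge0. \tag{1}$$
Then $R_n(k)\le R$.

*Proof:* Otherwise there is a problem in which every constraint has $s_i(y)\ge k\|a_i\|_\infty$ or $s_i(\bar x)>R\|a_i\|_1$. Apply (1) with $x=\bar x-y$. Under either alternative,
$$s_i(y+z)=(1-t)s_i(y)+t\,s_i(\bar x)-a_i^Tw\ge0 .$$
So $y+z$ is feasible. Constraints binding at $\bar x$ satisfy the first alternative, so $c^Tx>0$ by Lemma 1a. Hence $c^Tz=tc^Tx+c^Tw>0$, which contradicts the optimality of $y$. ∎

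**Lemma 1c** Let $n\ge3$, $v\in\mathbb R^{n-2}$ and $0<\tau\le1$. If $F_v(t)>(1-t)k$ for all $t\in[\tau,1]$, then $R_n(k)\ge1/(4\tau)$.

*Proof:* The hypothesis survives a small change of $v$ and a small decrease of $\tau$, so we may take both rational. Put $R=1/(4\tau)$, choose an integer $N\ge12R(k+1)$, and let $\bar x=(v,2R,N)$. Take as constraints the facet inequalities of
$$P_1=\operatorname{conv}\{\bar x,\pm ke_1,\dots,\pm ke_n\},\qquad P_2=\operatorname{conv}\big(\{0\}\cup(\bar x+[-R,R]^n)\big). \tag{2}$$
For $c=e_n$, the unique optimum of the relaxation is $\bar x$.

Suppose $z\ne0$ is a feasible integer point. Since $z\in P_2$, we have $z=\lambda u$ with $0<\lambda\le1$ and $\|u-\bar x\|_\infty\le R$. Then $0<z_{n-1}\le3\lambda R$, so $\lambda\ge1/(3R)$.

Since $z\in P_1$, we also have $z=t\bar x+w$ with $t\in[0,1]$ and $\|w\|_1\le(1-t)k$. The last coordinate gives $tN+k\ge(N-R)/(3R)$, and so $t\ge1/(4R)=\tau$. But $F_v(t)\le\|w\|_1\le(1-t)k$, a contradiction.

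Thus $y=0$ is the only feasible integer point. It is not a $k$-step ceiling point of any inequality valid for $P_1$, and every inequality valid for $P_2$ has $\rho_i\ge R$. An integer translation makes the nonnegativity constraints valid for $P_1$. ∎

The next lemma is a Gilbert–Varshamov argument along a line.

**Lemma 1d** Let $n\ge3$, and let $\beta$ be the probability that $n-2$ independent uniform variables on $[0,1/2]$ have sum at most $k+1$. Then $R_n(k)\ge1/(12n^2\beta)$.

*Proof:* Put $\tau=3n^2\beta$. If $\tau\ge1$, Lemma 1c applied to $v=(1/2,\dots,1/2)$ at the single point $t=1$ gives $R_n(k)\ge1/4$, which suffices.

Otherwise choose the $v_j$ independently and uniformly from $[0,n/\tau]$. For $t\ge\tau$, the density of $tv_j$ modulo 1 is at most $1+1/n$. Hence $\Pr(F_v(t)\le k+1)\le e\beta$.

The grid in $[\tau,1]$ that starts at $\tau$ and has spacing $\tau/n^2$ contains at most $n^2/\tau$ points. Since $e\beta n^2/\tau<1$, some $v$ has $F_v>k+1$ on the entire grid. The function $F_v$ is $(n^2/\tau)$-Lipschitz, so $F_v>k$ on $[\tau,1]$. Now apply Lemma 1c. ∎

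**Theorem 1** For $n\ge3$ and $2\le k\le n$,
$$R_n(k)\le3k\lceil4n/k\rceil^n\qquad\text{and}\qquad \ln R_n(k)=n\ln(n/k)+O(n).$$

*Proof:* For the upper bound we use Dirichlet's pigeonhole argument. Divide $\mathbb R^n/\mathbb Z^n$ into $K=\lceil4n/k\rceil^n$ equal cubes. Two of the points $jx/(4K)$, $0\le j\le K$, lie in the same cube. This gives $t\in[1/(4K),1/4]$ and $z\in\mathbb Z^n$ with $\|z-tx\|_1\le k/4$.

Move $z$ by $\lceil k/4\rceil\le k/2$ unit steps in the coordinate direction that most increases the objective. The resulting $w$ has $c^Tw\ge0$ and $\|w\|_\infty\le\|w\|_1\le3k/4$. Thus (1) holds with $R=3kK$.

For the lower bound, the volume of a simplex gives
$$\beta\le\frac{(2k+2)^{n-2}}{(n-2)!}\le(12ek/n)^{n-2}.$$
Apply Lemma 1d. ∎

## 3. Depths Near and Above n/4

To improve Theorem 1 we need to know the price of the condition $c^Tw\ge0$. Changing the signs of $x_j$, $c_j$ and $z_j$ together does not affect (1), so in this section $c\ge0$.

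Put $\sigma_r(a)=(-1)^{r+1}\sin(\pi ra)$ for $0\le a<1$, and $\sigma_r(a)=0$ for $a\ge1$. For real $\theta$ in the first formula and $\theta\in\mathbb R^n$ in the second, define
$$\psi_a(\theta)=\sum_{r\ge1}\frac{\sigma_r(a)}{\pi^2r^2}\sin2\pi r\theta,\qquad G(\theta)=\Big[\sum_{l\in\mathbb Z}\Big(\sum_j\psi_{2^lc_j}(\theta_j)\Big)^2\Big]^{1/2}.$$
For $a<1$, the function $\psi_a$ is odd, has period 1, and equals $\min\{a\theta,(1-a)(\tfrac12-\theta)\}$ on $[0,\tfrac12]$. This follows from two integrations by parts, since the slope of the latter function drops by 1 at $(1-a)/2$.

**Lemma 2a** For every $\theta\in\mathbb R^n$ there is $z\in\mathbb Z^n$ such that $w=z-\theta$ satisfies $\|w\|_\infty\le1$, $c^Tw\ge0$, and
$$\|w\|_1\le\sum_j\langle\theta_j\rangle+1+2G(\theta).$$

*Proof:* Let $f_j$ be the fractional part of $\theta_j$. Consider the linear program
$$\min\sum_j\big[(1-p_j)f_j+p_j(1-f_j)\big]\quad\text{subject to}\quad\sum_jc_j(p_j-f_j)\ge0,\quad p\in[0,1]^n .$$
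It is feasible, and an optimal vertex has at most one fractional entry. Raising that entry to 1 preserves feasibility and costs at most 1. With $z_j=\lfloor\theta_j\rfloor+p_j$, duality gives $\|w\|_1\le1+\max_{\lambda\ge0}\Psi(\lambda)$, where
$$\Psi(\lambda)=\sum_j\varphi_{\lambda c_j}(\theta_j),\qquad \varphi_a(\theta_j)=\min\{(1+a)f_j,\ (1-a)(1-f_j)\}.$$

For $a<1$, the odd part of $\varphi_a$ is $\psi_a$ and its even part is $\min\{\langle\cdot\rangle,(1-a)/2\}$. For $a\ge1$ we have $\varphi_a\le0$. In both cases $\varphi_a\le\langle\cdot\rangle+\psi_a$. Since $\Psi(0)=\sum_j\langle\theta_j\rangle$, it follows that $\Psi(2^l)-\Psi(0)\le G(\theta)$ for every $l$.

Let $\lambda^*$ maximize the concave function $\Psi$. If $\lambda^*=0$ we are done. Otherwise choose $l$ with $\lambda^*/2<2^l\le\lambda^*$. Then
$$\Psi(\lambda^*)-\Psi(0)\le2\big(\Psi(2^l)-\Psi(0)\big)\le2G(\theta).\qquad∎$$

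The price $G$ is built from sines, while the saving $n/4-F_x$ is built from cosines. We compare the two through their moments.

Let $t$ be a centered Gaussian variable with any positive variance. A *positive series* is a function $\sum_\alpha v_\alpha\cos\omega_\alpha t$ with $v_\alpha\ge0$ and $\sum v_\alpha<\infty$. Products of positive series are positive series. The expectation $E\cos\omega t$ is positive and decreases with $|\omega|$. Hence every positive series has nonnegative expectation, and replacing $t$ by $\lambda t$ with $\lambda\ge1$ does not increase that expectation.

The following lemma adapts the Gaussian domination argument of statistical mechanics [FS].

**Lemma 2b** Let $W=\sum v_\alpha\cos\omega_\alpha t$ be a positive series, and let $\xi_\alpha\in[-1,1]$. Put
$$U=\sum v_\alpha\xi_\alpha\sin\omega_\alpha t,\qquad Y=\sum v_\alpha\xi_\alpha^2\cos\omega_\alpha t.$$
For every integer $q\ge2$, $\ (q-1)E[W^{q-2}U^2]\le E[W^{q-1}Y]$.

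*Proof:* Let $W_\eta=\sum v_\alpha\cos(\omega_\alpha t+\eta\xi_\alpha)$. Expand $EW_\eta^q$ in complex exponentials. Each term is a nonnegative term of $EW^q$ multiplied by a number of modulus 1. So $EW_\eta^q$ is largest at $\eta=0$. Its second derivative there is $q(q-1)E[W^{q-2}U^2]-qE[W^{q-1}Y]$, which is therefore nonpositive. ∎

Fix $x\in\mathbb R^n$ and $h\ge0$. Define
$$X(t)=\sum_j\cos2\pi tx_j,\qquad W(t)=h+\sum_{r\ge1}\frac{X(rt)}{\pi^2r^2},\qquad \Gamma(t)=\sum_{d\ge0}4^{-d}G(2^dtx).$$
The Fourier series of $\langle\cdot\rangle$ gives
$$H(t):=\frac n4-F_x(t)=\frac2{\pi^2}\sum_{r\text{ odd}}\frac{X(rt)}{r^2},\qquad\text{and so}\qquad W(t)=h+\frac12\sum_{d\ge0}4^{-d}H(2^dt). \tag{3}$$
Since $\pi^2W-X$ is a positive series, for even $q$ and $\lambda\ge1$ we have
$$EX(\lambda t)^q\le EX(t)^q\le\pi^{2q}EW^q. \tag{4}$$

**Lemma 2c** For even $q\ge2$, $\ (q-1)E[W^{q-2}\Gamma^2]\le32\,EW^q$.

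*Proof:* We first show that
$$\sum_{l\in\mathbb Z}\sigma_r(2^lc_j)^2\le4+\log_2r. \tag{5}$$
At most $1+\log_2(\pi r)$ of the numbers $a=2^lc_j$ lie in $[1/(\pi r),1)$, and each contributes at most 1. The smaller ones contribute at most $\sum(\pi ra)^2\le4/3$. The larger ones contribute nothing. This proves (5).

Index the terms of $W$ other than $h$ by the pairs $(j,r)$. Fix $d$ and $l$. Apply Lemma 2b with $\xi_{(j,2^dr)}=\sigma_r(2^lc_j)$ and all other $\xi_\alpha$ equal to zero. Then $U=4^{-d}\sum_j\psi_{2^lc_j}(2^dtx_j)$.

Put $\Gamma_d=4^{-d}G(2^dtx)$ and sum over $l$. Since $E[W^{q-1}\cos\omega t]\ge0$ for all $\omega$, (5) gives
$$(q-1)E[W^{q-2}\Gamma_d^2]\le4^{-d}\sum_{r\ge1}\frac{4+\log_2r}{\pi^2r^2}\,E[W^{q-1}X(2^drt)].$$
By Hölder's inequality and (4), each expectation on the right is at most $\pi^2EW^q$. Also $\sum_r(4+\log_2r)/r^2<8$. So the right side is at most $8\cdot4^{-d}EW^q$.

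Finally, $\Gamma^2\le2\sum_d2^d\Gamma_d^2$ by the Cauchy–Schwarz inequality. Summing over $d$ completes the proof. ∎

If no good rounding exists, Lemma 2c forces the even moments of $W$ to come mainly from its negative values. Yet its odd moments are nonnegative. The next lemma shows that these two conditions cannot both hold over a long range of exponents.

**Lemma 2d** Let $k\le n$, put $\delta=n/4-k+1$, and let $q_0\ge1154$ be even. Suppose that either

(A) $\delta<0$ and $\mu=2|\delta|/3$, or

(B) $q_0\le2n$ and $\mu=\sqrt{nq_0}/40\ge4\delta$.

Then
$$R_n(k)\le\big[48\,(n/\mu)^{\,q_0+2+\log_2(n/\mu)}\big]^{3/2}.$$

*Proof:* In both cases $0<\mu\le n$. Put
$$J=\lfloor\log_4(n/\mu)\rfloor+1,\qquad q_1=q_0+2J,\qquad \tau^{2/3}=\tfrac1{48}(\mu/n)^{q_1}.$$
It suffices to prove $R_n(k)\le1/\tau$. By Lemmas 1b and 2a, it is enough to find, for given $x$ and $c$, some $t\in[\tau,1)$ with
$$F_x(t)+1+2G(tx)\le(1-t)k.$$
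Suppose that there is none.

*Step 1. A pointwise bound.* For $\tau\le t<1$, our supposition gives
$$H(t)\le\delta+k|t|+2G(tx).$$
This also holds for $t\ge1$, because $H\le n/4$. By symmetry it holds whenever $|t|\ge\tau$.

Take $h=\frac23\max\{-\delta,0\}$. Then $|W|\le h+n/6\le n$ and $h+2\delta/3\le\mu/6$. Applying the last display at each point $2^dt$ and using (3), we obtain
$$W(t)\le\mu/6+n|t|+\Gamma(t)\qquad\text{for }|t|\ge\tau. \tag{6}$$

*Step 2. The moments are not small.* Let $t$ have standard deviation $\tau^{1/3}$, and put $M_q=E|W|^q$. We claim that $M_{q_0}^{1/q_0}\ge\mu$. In case (A) this follows from $EW\ge h=\mu$.

In case (B), expand $EX^q$ in exponentials, with $q=q_0$. Keep only the terms in which $q/2$ distinct indices each occur once with each sign. Then
$$EX^q\ge2^{-q}\binom n{q/2}q!\ge\Big(\frac{\sqrt{2nq}}{2e}\Big)^q .$$
The claim follows from (4), since $\sqrt2\,e\pi^2<40$. Consequently $M_q\ge\mu^q$ for all $q\ge q_0$.

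*Step 3. The positive part is small in even moments.* Let $q\in[q_0,q_1]$ be even, and write $W_+=\max\{W,0\}$. By (6), when $|t|\ge\tau$,
$$W_+^q\le3W^{q-2}\big(\mu^2/36+n^2t^2+\Gamma^2\big).$$
Both $\Pr(|t|<\tau)$ and $Et^2$ are at most $\tau^{2/3}$. Lemma 2c therefore gives
$$EW_+^q\le4n^q\tau^{2/3}+\frac{\mu^2M_{q-2}}{12}+\frac{96M_q}{q-1}.$$
Each term is at most $M_q/12$: the first by the choice of $\tau$, the second by Step 2 and Hölder's inequality, and the third because $q\ge1154$. Thus $EW_+^q\le M_q/4$.

*Step 4. The moments grow too quickly.* Let $q$ be even with $q_0\le q\le q_1-2$. Since $EW^{q+1}\ge0$,
$$M_{q+1}\le2EW_+^{q+1}\le2\big(EW_+^q\cdot EW_+^{q+2}\big)^{1/2}\le\tfrac12(M_qM_{q+2})^{1/2}.$$
The ratios $\kappa_q=M_{q+1}/M_q$ thus satisfy $\kappa_{q+1}\ge4\kappa_q$ for these $J$ values of $q$.

The ratios are nondecreasing in $q$ by the Cauchy–Schwarz inequality, and $\kappa_{q_0}\ge M_{q_0}^{1/q_0}\ge\mu$. Hence $\kappa_{q_1}\ge4^J\mu>n$. This contradicts $|W|\le n$. ∎

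**Theorem 2** There is an absolute constant $C$ such that the following hold for all $n\ge3$, $k\ge2$ and $0<\varepsilon\le1/8$.

(a) If $k\ge(1/4+\varepsilon)n$, then $\ln R_n(k)\le C\ln^2(1/\varepsilon)$.

(b) If $k\ge(1/4-\varepsilon)n$ and $\varepsilon\ge n^{-1/2}$, then $\ln R_n(k)\le C\big(\varepsilon^2n+\ln(1/\varepsilon)\big)\ln(1/\varepsilon)$.

*Proof:* By monotonicity we may assume $k\le n$.

(b) Here $\delta\le2\varepsilon n$. Let $q_0$ be the least even integer that is at least $320^2\varepsilon^2n$. If $q_0\le2n$, case (B) of Lemma 2d applies with $\mu\ge8\varepsilon n$ and gives the bound. If $q_0>2n$, then $\varepsilon>1/320$. Since $k\ge n/8$, Theorem 1 then gives $\ln R_n(k)=O(n)=O(\varepsilon^2n)$.

(a) If $\varepsilon n\ge2$, then $-\delta\ge\varepsilon n/2$, and case (A) applies with $q_0=1154$ and $n/\mu\le3/\varepsilon$.

Suppose instead that $n<2/\varepsilon$. For $n\ge64$, part (b) with $n^{-1/2}$ in place of $\varepsilon$ gives $\ln R_n(k)=O(\ln^2n)=O(\ln^2(1/\varepsilon))$. For $n<64$, Theorem 1 gives a constant bound. ∎

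## 4. Sharpness of the Threshold

We now show that $1/4$ cannot be replaced by a smaller number, and that the bound in Theorem 2(a) must grow as $\varepsilon$ tends to zero.

**Theorem 3**

(a) If $n\ge3$, $0<\varepsilon<1/4$ and $k\le(1/4-\varepsilon)n$, then
$$\ln R_n(k)\ge24\varepsilon^2n-2\ln n-21 .$$

(b) If $0<\varepsilon\le1/54$, then for all sufficiently large $n$,
$$R_n\big(\lceil(1/4+\varepsilon)n\rceil\big)\ge\frac1{864\,\varepsilon^2\sqrt{\ln(1/\varepsilon)}} .$$

*Proof:* (a) If $\zeta$ is uniform on $[0,1/2]$, then
$$Ee^{\lambda(1/4-\zeta)}=\frac{\sinh(\lambda/4)}{\lambda/4}\le e^{\lambda^2/96}.$$
We have $k+1\le(n-2)/4-(\varepsilon n-3/2)$. When $\varepsilon n\ge3/2$, the exponential Markov inequality therefore gives
$$\beta\le\exp\big(-24(\varepsilon n-3/2)^2/n\big)\le\exp(18-24\varepsilon^2n).$$
When $\varepsilon n<3/2$, the last expression exceeds 1, so it still bounds $\beta$. Apply Lemma 1d.

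(b) Put $\eta=27\varepsilon\le1/2$, $L=1/(4\varepsilon)$ and $N=L/\eta$. Let $g_L(u)=(\sqrt\pi/L)e^{-\pi^2u^2/L^2}$, and define $g_N$ similarly. Since $g_N\ge\eta g_L$, the function $(1+\eta)g_N-\eta g_L$ is a probability density. A random variable $\zeta$ with this density satisfies
$$E\cos2\pi t\zeta=(1+\eta)e^{-N^2t^2}-\eta e^{-L^2t^2}.$$

Put $\tau=2\sqrt{\ln(3/\eta)}/N$. Then $\tau\le\min\{1,\,216\varepsilon^2\sqrt{\ln(1/\varepsilon)}\}$. For $t\ge\tau$ we have $(N^2-L^2)t^2\ge\ln(3/\eta)$, so the last display is at most $-\frac\eta2e^{-L^2t^2}$. The Fourier series of $\langle\cdot\rangle$ gives
$$E\langle t\zeta\rangle\ge\frac14+\frac\eta{\pi^2}e^{-L^2t^2}>\Big(\frac14+\varepsilon\Big)(1-t)\qquad(\tau\le t\le1).$$
For $t\le4\varepsilon$, the strict inequality follows from $e\pi^2<27$. For $t>4\varepsilon$, its right side is less than $1/4$.

Let $v$ consist of $n-2$ independent copies of $\zeta$. The function $t\mapsto\langle t\zeta\rangle$ is $|\zeta|$-Lipschitz and $E|\zeta|<\infty$. By the law of large numbers, $F_v(t)/n$ converges almost surely to $E\langle t\zeta\rangle$, uniformly on $[\tau,1]$. So Lemma 1c applies for all large $n$. ∎

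**Corollary 3a** If $n\ge3$, $k=(1/4-\varepsilon)n$ and $\sqrt{(\ln n)/n}\le\varepsilon\le1/8$, then
$$\varepsilon^2n\le\ln R_n(k)\le2C\varepsilon^2n\ln(1/\varepsilon).$$

*Proof:* The hypotheses imply $\varepsilon^2n\ge\ln n\ge\max\{1,\ln(1/\varepsilon)\}$ and $k\ge2$. Apply Theorems 3(a) and 2(b). ∎

The factor $\ln(1/\varepsilon)$ also separates the Gilbert–Varshamov bound from the bound of [MR] for binary codes near their Plotkin point.

## 5. Search Constraints Meeting the Unit Hypercube

We next keep the search constraints proposed in [SH] and determine the depth that they require.

**Theorem 4** Let $Q$ be a unit hypercube with integer vertices that contains $\bar x$. Then every optimal $y$ is an $n$-step ceiling point of some constraint whose hyperplane meets $Q$. For every $n\ge3$, the statement is false with $n-1$ steps.

*Proof:* Suppose that $y$ is not an $n$-step ceiling point of any such constraint. Lemma 1a gives $c^T(\bar x-y)\ge n\|c\|_\infty$, so $\bar x$ is not integral. Let $u$ be the vertex of $Q$ congruent to $y$ modulo 2. Then $\|u-\bar x\|_1<n$, and hence $c^Tu>c^Ty$.

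The integer point $z=(y+u)/2$ is thus better than $y$. A constraint whose hyperplane misses $Q$ holds at $u$, and so at $z$. For any other constraint,
$$2s_i(z)=s_i(y)+s_i(u)\ge n\|a_i\|_\infty-\|u-\bar x\|_1\|a_i\|_\infty\ge0 .$$
So $z$ is feasible, a contradiction.

For the second statement, let $\gamma=1/(2n)$, let $\eta>0$ be small and rational, and put
$$Q=[2n-3,2n-2]\times[1,2]\times[0,1]^{n-2},\qquad v=(2n-3,1,\dots,1),$$
$$\bar x=v+\eta(1,1,-3,\dots,-3),\qquad a=(1,1,-1-\gamma,-1,\dots,-1).$$
Impose $n$ constraints binding at $\bar x$, with the normals
$$\mathbf 1=(1,\dots,1),\qquad a,\qquad e_1+e_j\quad(3\le j\le n).$$
These normals are linearly independent. If $c$ is their sum, $\bar x$ is the unique optimum subject to these constraints.

The inner products of the normals with $v$ are $3n-4$, $n-\gamma$ and $2n-2$, respectively. Each exceeds $n-1$ times the $\ell_\infty$ norm of the normal. For small $\eta$, therefore, the origin is feasible and is not an $(n-1)$-step ceiling point of any of these constraints. Also $a^T\bar x<n$.

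Add the facet inequalities of $\operatorname{conv}(\{0\}\cup Q)$, relaxed so slightly that they admit no further integer points. Their hyperplanes miss $Q$. A nonzero integer point satisfying them has the form $z=\lambda u$, with $u\in Q$ and $0<\lambda\le1$. There are three cases.

*Case I. $\lambda<1$.* Then $z_j=0$ for $j\ge3$, and $z_2=1$. Hence $\lambda\ge1/2$ and $z_1\ge n-1$. So $a^Tz\ge n>a^T\bar x$.

*Case II. $z$ is a vertex of $Q$ other than $v$.* Then $a^Tz\ge a^Tv+1>a^T\bar x$.

*Case III. $z=v$.* Then $\mathbf 1^Tz>\mathbf 1^T\bar x$, because $n\ge3$.

The origin is therefore the only feasible integer point. A large integer translation makes the nonnegativity constraints redundant and moves $Q$ away from their hyperplanes. ∎

In particular, the planar statement of [SH, Theorem 4] extends to $n\ge3$ with $n$ steps, but not with the single step of their Conjecture 4a.

## 6. Summary of Concepts with an Example

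The table collects the bounds for $n\ge3$ and $k\ge2$.

| Depth $k$ | $\ln R_n(k)$ |
|---|---|
| $k\le n$ | $n\ln(n/k)+O(n)$ |
| $(1/4-\varepsilon)n$, with $\sqrt{(\ln n)/n}\le\varepsilon\le1/8$ | between $\varepsilon^2n$ and $O(\varepsilon^2n\ln(1/\varepsilon))$ |
| at least $n/4-\sqrt{n\ln n}$, with $n$ large | $O(\ln^2n)$ |
| at least $(1/4+\varepsilon)n$, with $0<\varepsilon\le1/8$ | $O(\ln^2(1/\varepsilon))$, independently of $n$ |

For example, a search to depth $0.3n$ needs only the constraints within a fixed distance of $\bar x$, whatever the dimension and the data. A search to depth $0.2n$ in $n=10^4$ variables may need a constraint at distance greater than $e^{560}$.

The assumption $k\ge2$ is needed for finiteness. In (2), take $n=3$, $k=1$ and $\bar x=(N,2/3,2/3)$ with an integer $N>R$. The feasible integer points all lie on the nonnegative first axis. For $c=(-1/(4N),1,1)$, the optima are $\bar x$ and $y=0$. Since $R$ is arbitrary, $R_3(1)=\infty$.

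These results identify which constraints must be searched; they do not bound the number of ceiling points along those constraints. The location of the threshold is exact, but two quantitative gaps remain. One is the factor $\ln(1/\varepsilon)$ in Corollary 3a. The other lies above the threshold, where we do not know whether the quasi-polynomial bound $\exp(C\ln^2(1/\varepsilon))$ can be reduced to a power of $1/\varepsilon$. By Theorem 3(b), the exponent would have to be at least 2.

## References

[AA] Aliev, I., Averkov, G., Jones, W., and Oertel, T., "Optimal Proximity Bound and Product Function Estimates in Integer Linear Programming," arXiv:2606.13579, 2026.

[CG] Cook, W., Gerards, A., Schrijver, A., and Tardos, É., "Sensitivity Theorems in Integer Linear Programming," *Mathematical Programming*, Vol. 34 (1986), pp. 251–264.

[CK] Celaya, M., Kuhlmann, S., Paat, J., and Weismantel, R., "Proximity and Flatness Bounds for Linear Integer Optimization," arXiv:2211.14941, 2022.

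[DP] Del Pia, A., "A Quadratic Upper Bound on the Chvátal Rank of Polytopes in the 0/1-Cube," arXiv:2609.32210, 2026.

[FS] Fröhlich, J., Simon, B., and Spencer, T., "Infrared Bounds, Phase Transitions and Continuous Symmetry Breaking," *Communications in Mathematical Physics*, Vol. 50 (1976), pp. 79–95.

[MR] McEliece, R., Rodemich, E., Rumsey, H., and Welch, L., "New Upper Bounds on the Rate of a Code via the Delsarte–MacWilliams Inequalities," *IEEE Transactions on Information Theory*, Vol. 23 (1977), pp. 157–166.

[SH] Saltzman, R., and Hillier, F., "The Role of Ceiling Points in General Integer Linear Programming," Technical Report SOL 88-11, Stanford University, 1988.

[S2] Saltzman, R., and Hillier, F., "A Heuristic Ceiling Point Algorithm for General Integer Linear Programming," *Management Science*, Vol. 38 (1992), pp. 263–283.

[WG] Wyner, A., and Graham, R., "An Upper Bound on Minimum Distance for a k-ary Code," *Information and Control*, Vol. 13 (1968), pp. 46–52.
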